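\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\reff}{r_{\mathrm{eff}}}
\newcommand{\rinfty}{r_{\infty}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\title{The Constant-Limit Law for NTK Effective Rank:\\
A Short Proof from $2\times2$ Minors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shukla's constant-limit law says that the effective rank $\reff(\K)=\tr(\K)^2/\|\K\|_F^2$ of a Neural Tangent Kernel (NTK) Gram matrix on $n$ i.i.d.\ inputs satisfies
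\[
\E[\reff(\K_n)]\longrightarrow \rinfty=\frac{\E[k(x,x)]^2}{\E[k(x,x')^2]},
\]
and that a deviation of size $\varepsilon$ from $\rinfty$ has probability at most $Ce^{-cn\varepsilon^2}$. We give a one-page proof from the inequalities of Jensen and Markov and a second-order Taylor bound. The idea is that $1/\reff$ and $1-1/\reff$ are \emph{both sums of nonnegative terms}, so one lower-tail estimate controls both directions. The proof gives explicit constants for every $n$ and needs no tail assumption on $k(x,x')^2$. The original statement needs two corrections: $\rinfty$ equals $1$ for rank-one kernels, and in general $c$ must depend on an upper bound for $\varepsilon$. Explicit NTKs show that both are unavoidable.
\end{abstract}

\section{Introduction}
Gradient descent on a very wide network behaves like a kernel method, with the NTK as its kernel \cite{JGH}. The Gram matrix on $n$ inputs can have rank $n$, but most of its eigenvalues are small. How many directions carry appreciable weight when $n$ is large?

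Shukla \cite{Shukla} counts them with the \emph{effective rank}
\begin{equation}\label{eq:reff}
\reff(\K)=\frac{\tr(\K)^2}{\|\K\|_F^2}.
\end{equation}
The main result of that paper, its Theorem~3.1, is that this count concentrates around a constant and that its mean converges to the same constant. The proof there controls the numerator and denominator of \eqref{eq:reff} from both sides. The costly direction is the upper tail of $\|\K\|_F^2$, which calls for exponential moments of the squared entries and a separate treatment of the diagonal. We show that this tail need not be estimated at all.

\paragraph{Toy intuition.}
Suppose that $K_{ij}=1$ when samples $i$ and $j$ belong to the same class, and $K_{ij}=0$ otherwise. Then $1/\reff$ is the fraction of pairs that match. There cannot be too many matching pairs if there are enough mismatching ones. For a general kernel, the mismatch of a pair is the minor $K_{ii}K_{jj}-K_{ij}^2\ge0$. Lower bounds on nonnegative sums are easy: second moments suffice, and the diagonal can be thrown away.

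\paragraph{Contributions.}
(1) An elementary, self-contained proof of the constant-limit law and its concentration bound, with explicit constants and a weaker hypothesis; (2) the bound with a single $c$ for all $\varepsilon>0$ when the kernel is continuous with positive diagonal on a compact domain; and (3) a counterexample to that uniformity under the general hypotheses of \cite{Shukla}.

\paragraph{Roadmap.}
Section~\ref{sec:setup} fixes notation, and Section~\ref{sec:const} contains the whole proof. Section~\ref{sec:range}, which the proof does not use, examines the range of $\varepsilon$. Sections~\ref{sec:related} and~\ref{sec:discussion} compare the argument and the statement with earlier work.

\section{Setup and assumptions}\label{sec:setup}
Let $k$ be a measurable positive semidefinite kernel on $\mathcal X\subseteq\R^d$, such as an infinite-width NTK. Let $x,x',x_1,x_2,\dots$ be independent with law $\mathcal D$, and put
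\[
\K_n=\big(k(x_i,x_j)\big)_{i,j\le n},\qquad a=\E[k(x,x)],\qquad b=\E[k(x,x')^2].
\]

\begin{assumption}[Diagonal tail condition]\label{asmp}
The variable $k(x,x)$ is sub-exponential, and $b>0$.
\end{assumption}

Assumption~2.1 of \cite{Shukla} requires in addition that $k(x,x')^2$ be sub-exponential.

\paragraph{Notation and conventions.}
We use positive semidefiniteness only through
\begin{equation}\label{eq:minor}
k(u,u)\ge0,\qquad k(u,u')^2\le k(u,u)\,k(u',u').
\end{equation}
Taking expectations gives $0<b\le a^2<\infty$. Assumption~\ref{asmp} provides an $s>0$ with
\begin{equation}\label{eq:s}
\E\exp\!\big(k(x,x)/(as)\big)\le2.
\end{equation}
The least such $s$ is the sub-exponential norm of $k(x,x)/a$. By Jensen's inequality, $s\ge1/\ln2>\sqrt2$. We set $\reff(0)=1$, so that $1\le\reff(\K_n)\le n$ always, by \eqref{eq:minor} and Cauchy--Schwarz. Finally, $y_-=\max(-y,0)$, and for a measurable, not necessarily symmetric, function $q$ on $\mathcal X^2$,
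\[
U_n(q)=\frac1{n(n-1)}\sum_{i\ne j}q(x_i,x_j).
\]

\section{Constant-limit law and concentration}\label{sec:const}
We need one Chernoff bound. Its proof is the classical one \cite{Hoeffding,Maurer}.

\begin{lemma}[Lower tail]\label{lem:lower}
Let $Z=q(x,x')$, and let $v>0$ satisfy $\E[Z^2e^{Z_-/v}]\le v$. Then for $n\ge2$ and $0<t\le1$,
\[
\Pr\big(U_n(q)<\E Z-t\big)\le e^{-nt^2/(6v)}.
\]
\end{lemma}

\begin{proof}
Put $\lambda=t/v\le1/v$ and $p=\lfloor n/2\rfloor\ge n/3$. Taylor's bound $e^{-y}\le1-y+\frac12y^2e^{y_-}$ gives
\[
\E e^{-\lambda Z}\le1-\lambda\E Z+\lambda^2v/2\le e^{-\lambda\E Z+\lambda^2v/2}.
\]
Now $pU_n(q)$ is the average, over all permutations $\pi$ of $\{1,\dots,n\}$, of the sums $\sum_{\ell=1}^{p}q(x_{\pi(2\ell-1)},x_{\pi(2\ell)})$. Each is a sum of $p$ independent copies of $Z$, so $\E e^{-\lambda pU_n(q)}\le(\E e^{-\lambda Z})^p$ by Jensen's inequality. Markov's inequality bounds the probability by $e^{p(-\lambda t+\lambda^2v/2)}=e^{-pt^2/(2v)}$.
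\end{proof}

\begin{theorem}[Constant-limit law]\label{thm:const}
Under Assumption~\ref{asmp},
\[
\lim_{n\to\infty}\E[\reff(\K_n)]=\rinfty:=\frac{a^2}{b}\in[1,\infty),
\]
and $\rinfty>1$ unless $\det\K_2=0$ almost surely. For every $n\ge1$ and every $\varepsilon>0$,
\begin{equation}\label{eq:tail}
\Pr\big(|\reff(\K_n)-\rinfty|>\varepsilon\big)\le
3\exp\!\left(-\frac{n\varepsilon^2}{384\,s^4\,\rinfty^2\,(\rinfty+\varepsilon)^2}\right).
\end{equation}
In particular, for any $\varepsilon_0>0$, this probability is at most $3e^{-cn\varepsilon^2}$ for all $n\ge1$ and $0<\varepsilon\le\varepsilon_0$, where $1/c=384\,s^4\rinfty^2(\rinfty+\varepsilon_0)^2$.
\end{theorem}

\begin{proof}
Dividing $k$ by $a$ changes none of $\reff$, $\rinfty$ and $s$, so assume $a=1$ and $\rinfty=1/b$. Write $R=\reff(\K_n)$, $T=\tr(\K_n)$, and
\[
w(u)=k(u,u),\qquad h(u,u')=k(u,u')^2,\qquad g(u,u')=w(u)w(u')-k(u,u')^2.
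\]
By \eqref{eq:minor}, both $h$ and $g$ lie between $0$ and $w(u)w(u')$. Their means are $b$ and $1-b$. Thus $\rinfty\ge1$, with equality exactly when $g(x_1,x_2)=\det\K_2$ vanishes almost surely. When $T>0$,
\begin{equation}\label{eq:two}
\frac1R=\frac1{T^2}\sum_{i,j}h(x_i,x_j),
\qquad
1-\frac1R=\frac1{T^2}\sum_{i,j}g(x_i,x_j).
\end{equation}
We bound both expressions from below.

Define $t\in(0,\frac14)$ by
\[
4t=\frac1{\rinfty}-\frac1{\rinfty+\varepsilon}=\frac{\varepsilon}{\rinfty(\rinfty+\varepsilon)},
\]
and let $v=4s^4$. The right side of \eqref{eq:tail} is $3e^{-nt^2/(6v)}$. This exceeds $1$ if $nt<1$, so assume $1/n\le t$. From \eqref{eq:s} and the bounds $1+y^2/2\le e^y$ and $y^2\le e^y$ for $y\ge0$, we get
\[
\E h^2,\ \E g^2\le(\E w^2)^2\le(2s^2)^2=v,
\qquad
\E[w^2e^{w/v}]\le\E[w^2e^{w/(2s)}]\le4s^2\,\E e^{w/s}\le v .
\]
So Lemma~\ref{lem:lower} applies to $h$, to $g$, and to $(u,u')\mapsto-w(u)$. With probability at least $1-3e^{-nt^2/(6v)}$,
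\[
U_n(h)\ge b-t,\qquad U_n(g)\ge1-b-t,\qquad T\le n(1+t).
\]
On this event $U_n(h)+U_n(g)>0$, so $T>0$. Let $q$ be $h$ or $g$, and let $\mu\le1$ be its mean. Discarding the nonnegative diagonal terms gives
\[
\frac1{T^2}\sum_{i,j}q(x_i,x_j)\ \ge\ \frac{1-1/n}{(1+t)^2}\,U_n(q)\ \ge\ (1-3t)\,U_n(q)\ \ge\ (1-3t)(\mu-t)\ \ge\ \mu-4t .
\]
By \eqref{eq:two}, the two choices of $q$ together say that $|1/R-1/\rinfty|\le4t$. By the choice of $t$, this gives first $R\le\rinfty+\varepsilon$ and then $|R-\rinfty|\le4t\,\rinfty R\le\varepsilon$. This proves \eqref{eq:tail}.

Finally, $R\le n$ implies
\[
\E|R-\rinfty|\le\varepsilon+(n+\rinfty)\Pr(|R-\rinfty|>\varepsilon).
\]
Apply \eqref{eq:tail}, let $n\to\infty$, and then let $\varepsilon\to0$.
\end{proof}

\begin{remark}[The endpoint]\label{rem:endpoint}
The range stated in \cite{Shukla} is $\rinfty\in(1,\infty)$, but the value $1$ does occur. A bias-free linear network on scalar inputs has an NTK proportional to $uu'$, and then $\reff(\K_n)=1$ for every $n$.
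\end{remark}

\section{Large deviations: when does one constant serve every \texorpdfstring{$\varepsilon$}{epsilon}?}\label{sec:range}
The bound $Ce^{-cn\varepsilon^2}$ is stated in \cite{Shukla} for all $\varepsilon>0$ and large $n$, although the Lipschitz estimate behind it (Appendix~B there) is local. This form is true for a large class of kernels.

\begin{theorem}[Compact domains]\label{thm:compact}
In addition to Assumption~\ref{asmp}, suppose that $\mathcal X$ is compact, $k$ is continuous, and $k(u,u)>0$ on $\mathcal X$. Then there is a $c>0$, depending on $k$ and $\mathcal D$, such that $\Pr(|\reff(\K_n)-\rinfty|>\varepsilon)\le3e^{-cn\varepsilon^2}$ for all $n\ge1$ and all $\varepsilon>0$.
\end{theorem}

\begin{proof}
By continuity and compactness, $\mathcal X$ has a partition into finitely many cells, say $N$, within each of which $k(u,u')^2\ge\frac12k(u,u)k(u',u')$. Let $T_\ell$ be the sum of $k(x_i,x_i)$ over the samples in cell $\ell$. Then $\|\K_n\|_F^2\ge\frac12\sum_\ell T_\ell^2\ge\tr(\K_n)^2/(2N)$. Hence $\reff(\K_n)$ lies in $[1,2N]$, and so does its limiting mean $\rinfty$. Deviations larger than $2N$ are impossible, so Theorem~\ref{thm:const} with $\varepsilon_0=2N$ gives the claim.
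\end{proof}

In general it is false, even if the meaning of ``large $n$'' depends on $\varepsilon$. Consider the network
\[
f(u)=\frac1{\sqrt m}\sum_{j=1}^m\big(\alpha_j\cos(\omega_j\cdot u)+\beta_j\sin(\omega_j\cdot u)\big),\qquad u\in\R^d,
\]
with independent standard Gaussian parameters. As $m\to\infty$, the gradients in $\alpha$ and $\beta$ contribute $\E\cos(\omega\cdot(u-u'))=e^{-\|u-u'\|^2/2}$ to the NTK, as for random Fourier features \cite{RR}. The gradients in $\omega$ contribute $u\cdot u'$ times the same quantity. So the infinite-width NTK is
\begin{equation}\label{eq:ntk}
k(u,u')=(1+u\cdot u')\,e^{-\|u-u'\|^2/2}.
\end{equation}

\begin{theorem}[No single constant in general]\label{thm:counter}
Let $k$ be given by \eqref{eq:ntk}, and let $\mathcal D$ have density proportional to $e^{-\|u\|^4}$ on $\R^d$. Then $k(x,x)$ and $k(x,x')^2$ are sub-exponential, and $a,b>0$. There is a $\kappa>0$ such that, for every sufficiently large $\varepsilon$ and all $n\ge n_0(\varepsilon)$,
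\[
\Pr\big(\reff(\K_n)>\rinfty+\varepsilon\big)\ge\tfrac12\exp\!\big(-n(\varepsilon/\kappa)^{4/d}\big).
\]
For $d\ge3$, therefore, no constants $c,C>0$ give the bound $Ce^{-cn\varepsilon^2}$ for all $\varepsilon>0$ and large $n$.
\end{theorem}

\begin{proof}
The variable $\|x\|^4$ is sub-exponential. We have $k(x,x)=1+\|x\|^2$, and \eqref{eq:minor} gives $k(x,x')^2\le2+\|x\|^4+\|x'\|^4$. Both variables are therefore sub-exponential, and both are positive almost surely.

For $L\ge1$, let $\mathcal D_L$ be uniform on the ball $B_L$ of radius $L$ about the origin. Its kernel moments satisfy
\[
a_L\ge\frac{d}{d+2}L^2,\qquad b_L\le(1+L^2)^2\,\frac{\pi^{d/2}}{\operatorname{vol}(B_L)}.
\]
Thus $a_L^2/b_L\ge3\kappa L^d$ for some $\kappa=\kappa(d)>0$. Given a large $\varepsilon\ge\rinfty$, choose $L$ with $\varepsilon=\kappa L^d$, so that $a_L^2/b_L>\rinfty+\varepsilon$. By Theorem~\ref{thm:const}, the event $\{\reff(\K_n)>\rinfty+\varepsilon\}$ has probability at least $\frac12$ under $\mathcal D_L^{\otimes n}$ for large $n$. Once $\operatorname{vol}(B_L)\ge\int e^{-\|u\|^4}\,du$, the density of $\mathcal D$ is everywhere at least $e^{-L^4}$ times that of $\mathcal D_L$. The event then has probability at least $\frac12e^{-nL^4}$ under $\mathcal D^{\otimes n}$, as claimed.

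If $d\ge3$ and $c>0$, fix a large $\varepsilon$ with $(\varepsilon/\kappa)^{4/d}<c\varepsilon^2$. The lower bound exceeds $Ce^{-cn\varepsilon^2}$ for all large $n$.
\end{proof}

\section{Related work}\label{sec:related}
\textbf{The original proof.} The law and its formulation are due to Shukla \cite{Shukla}. For the mean, that proof uses the strong laws for sums and for U-statistics, followed by an appeal to uniform integrability. For concentration, it quotes two-sided Bernstein inequalities for sums and for U-statistics and applies the delta method. It must also absorb the random remainder $n^{-2}\sum_ik(x_i,x_i)^2$, whose summands are not assumed sub-exponential. Here \eqref{eq:two} replaces the upper tail of the Frobenius norm, the diagonal is discarded by its sign, and the mean follows from the tail bound. No limit theorem or concentration inequality is quoted.

\textbf{Kernel spectra and effective dimension.} The ratio \eqref{eq:reff} is also called the participation ratio; Chun et al.\ \cite{CCCL} study its finite-sample bias. For bounded kernels, Rosasco, Belkin and De Vito \cite{RBD} compare empirical and population spectra by concentration in a Hilbert space of operators. For kernels with $k(u,u)=1$, Ospanov and Farnia \cite[Corollary~1]{OF} obtain a sub-Gaussian bound for $\reff^{-1/2}$ from an eigenvalue comparison of this kind. That route could be extended to unbounded kernels, at the price of a feature space, covariance operators and a vector-valued Bernstein inequality such as that of \cite{PS}. Our argument uses only real random variables and \eqref{eq:minor}.

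\textbf{Lower tails of nonnegative sums.} We claim no novelty for Lemma~\ref{lem:lower}. The average over permutations is Hoeffding's \cite[Section~5]{Hoeffding}. That second moments control the lower tail appears in Maurer \cite{Maurer} for nonnegative sums, and in Leung and Shao \cite[Lemma~4.3]{LS} for nonnegative U-statistics. The expansion of $\tr(\K)^2-\|\K\|_F^2$ in principal minors is classical. Applying a one-sided bound to a quantity and to its complement is also how dominated convergence is derived from Fatou's lemma. Our contribution is to combine these facts through \eqref{eq:two}.

\section{Discussion and limitations}\label{sec:discussion}
Theorem~\ref{thm:const} covers every kernel and distribution allowed by \cite[Theorem~3.1]{Shukla}. It yields every conclusion of that theorem except for the two points refuted in Remark~\ref{rem:endpoint} and Theorem~\ref{thm:counter}. As in the original proof, the constants involve $a$ and $b$ as well as a sub-exponential norm. We have not optimized them.

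The weaker hypothesis matters even in simple cases. For the linear kernel with Gaussian inputs, $\|x\|^2$ is sub-exponential but $(x\cdot x')^2$ is not. We do not address the results of \cite{Shukla} on sketching, finite width or power-law spectra.

\section{Conclusion}
The squared entries of a Gram matrix and its $2\times2$ principal minors, summed over ordered pairs, add up to the squared trace. Both families are nonnegative, so neither sum is likely to fall far below its mean. Together with an upper bound on the trace, this pins down the effective rank and proves the constant-limit law.

\end{document}
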